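# NEAR-MINIMAX RATES FOR MONOTONE LIPSCHITZ STOCHASTIC VARIATIONAL INEQUALITY PROBLEMS UNDER ARBITRARY SCHEDULES OF SAMPLE-SIZES AND BIASES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider a monotone Lipschitz variational inequality on a compact convex set. Its map is observed through $K$ calls, each with a prescribed bound on bias and on variance. For every such schedule we determine, up to powers of $\log K$, the smallest expected gap that a randomized scheme can guarantee over all dimensions, maps, and possibly history-dependent errors. The answer depends only on how accurately each window of consecutive calls can evaluate the map at one point. We obtain it up to absolute constants when all calls are unbiased, and also when no standard-deviation bound exceeds the corresponding bias bound. The upper bounds come from an averaging scheme (**Aud-Ave**) that re-evaluates randomly chosen past iterates. Up to logarithms, the characterization extends to the Yosida residual and expresses the cost of solving the problem through the cost of evaluating its map.

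## 1 INTRODUCTION

Convex programs, saddle-point problems and many equilibrium models take the form of a variational inequality VI$(X,F)$: find $x\in X$ with $\langle F(x),u-x\rangle\ge0$ for all $u\in X$. For bounded $X$, progress is measured by the gap function
$$g(x)\triangleq\sup_{u\in X}\langle F(u),x-u\rangle .$$
If $F$ is monotone and $L$-Lipschitz and $X$ has diameter at most $D$, then $K$ exact evaluations give a gap of order $LD^2/K$ (Nemirovski 2004). In a stochastic variational inequality (SVI), $F$ is only available through simulation.

Juditsky et al. (2011) treated fixed levels of bias and variance, and Iusem et al. (2017) used growing mini-batches. Jalilzadeh and Shanbhag (2019) proposed two variable sample-size schemes. The first, VS-Ave, uses unbiased averages of $N_k$ samples. The second, PPAWSS, is an inexact proximal-point method in the tradition of Rockafellar (1976), whose resolvent errors are small in mean square but may be biased. Pasupathy et al. (2018) and Van Dessel and Glineur (2023) study how to choose accuracies for given methods.

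Randomized multilevel estimators (Giles 2008; Rhee and Glynn 2015) reduce the cost of bias in optimization (Hu et al. 2024) and in min-max problems (Alacaoglu et al. 2024). Paing and Jacot (2026) show that they are optimal for convex minimization when accuracy $\theta$ costs $\theta^{-\gamma}$ with $\gamma>2$. Their lower bound is the price of one evaluation.

We ask a question that underlies all variable sample-size schemes. *If call $k$ has bias at most $b_k$ and standard deviation at most $s_k$, what is the best rate of any scheme?* An unbiased mini-batch has $b_k=0$ and $s_k=\nu/\sqrt{N_k}$. An error controlled only in mean square has $b_k=s_k$.

For a set $I$ of calls, the accuracy obtained by spending all of them at one point is
$$\omega(I)\triangleq\min\Big\{\sum_{k\in I}p_kb_k+\Big(\sum_{k\in I}p_k^2s_k^2\Big)^{1/2}:\ p\ge0,\ \sum_{k\in I}p_k=1\Big\},\qquad\omega(\emptyset)\triangleq\infty .$$
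Cut $\{1,\dots,K\}$ into consecutive nonempty *stages* $S_1,\dots,S_m$, and let $\omega_{j,r}\triangleq\omega(S_j\cup\dots\cup S_{j+r-1})$ for $1\le r\le m-j+1$. Minimizing over $m$ and over all cuts, define
$$\Lambda\triangleq\min\Big\{\frac{LD}{m}+\frac1{\sqrt m}\max_j\max_r\sqrt r\,\omega_{j,r}\Big\},\qquad
\Gamma\triangleq\min\Big\{\frac{LD}{m}+\frac1{\sqrt m}\max_j\sum_r\frac{\omega_{j,r}}{\sqrt r}\Big\}.$$
Write $\ell\triangleq1+\ln K$. Since $\omega_{j,r}$ is nonincreasing in $r$, we have $\Lambda\le\Gamma\le\ell\Lambda$. The symbols $\lesssim$ and $\asymp$ hide absolute constants only.

**(I). A square-root law for every schedule.** Let $\mathcal R$ be the smallest expected gap that a randomized scheme can guarantee over all dimensions, maps and admissible errors. In Sections 2 and 3 we prove that
$$D\Lambda/\ell\ \lesssim\ \mathcal R\ \lesssim\ D\Lambda\,\ell^{3/2}.$$
Up to logarithms, a gap of $\epsilon D$ is therefore attainable exactly when the calls can be cut into at least $LD/\epsilon$ stages so that every window covering a fraction $p$ of the stages can evaluate $F$ to accuracy $\epsilon/\sqrt p$. The logarithms can be removed in both error models of Jalilzadeh and Shanbhag (2019):
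$$\mathcal R\asymp D\Lambda\quad\text{if all }b_k=0,\qquad\qquad\mathcal R\asymp D\Gamma\quad\text{if all }s_k\le b_k .$$

**(II). Proximal schemes and simulation budgets.** Section 4 shows that, up to logarithms, $\min\{\Lambda,LD\}$ governs the Yosida residual. It also decides when the distance to the solution of a strongly monotone problem can be reduced by a fixed factor. If one evaluation to accuracy $\theta$ costs $\mathcal C(\theta)$, then a gap of $\epsilon D$ costs $\max_{m\le LD/\epsilon}m\,\mathcal C(\epsilon\sqrt m)$, up to logarithms in cost and accuracy, even if calls are chosen adaptively. Section 5 gives examples. In one of them, nondecreasing sample-sizes cost order $\epsilon^{-3}$, while an oscillating schedule costs $\epsilon^{-2}$ up to logarithms.

## 2 AN AUDITED AVERAGING SCHEME FOR MONOTONE SVI PROBLEMS

A scheme knows $X$, $L$, $D$ and the schedule $(b_k,s_k)_{k\le K}$. It queries points of $X$, may toss fresh coins, and returns a point $\hat x\in X$.

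**Assumption 1** The set $X\subset\mathbb R^n$ is nonempty, closed and convex, with diameter at most $D$. The map $F:X\to\mathbb R^n$ is monotone and $L$-Lipschitz, where $L,D>0$.

**Assumption 2** Call $k$ at a point $x$ returns $F(x)+w_k$. Conditionally on everything preceding the answer, $w_k$ has a mean $\bar w_k$ with $\|\bar w_k\|\le b_k$, and $\|w_k-\bar w_k\|^2$ has mean at most $s_k^2$.

An *evaluation with accuracy $a$* is an estimate of $F(x)$ with root-mean-square error at most $a$. By Minkowski's inequality and the orthogonality of martingale differences, the calls in $I$ yield an evaluation with accuracy $\omega(I)$.

The scheme combines extragradient steps with *audits*, which are nested multilevel corrections. An audit may arrive long after the iterate that it corrects. Each step therefore leaves part of its proximal weight at the current iterate, and the audit collects this weight when it applies the correction.

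Let $m$ be a power of two. A *block* is a dyadic interval $B\subset\{1,\dots,m\}$, and a *leaf* is a singleton block. Let $\hat B$ be $B$ together with the $2|B|$ integers that follow it. The scheme performs one step per leaf, in increasing order, and one audit per non-leaf block. An order of these operations is *timely* if the audit of each $B$ comes after the operations of its halves $B_-,B_+$ and before the step of any leaf beyond $\hat B$.

Suppose the evaluations made for $B$ have accuracy $a_B$. Put $\bar a_B\triangleq a_B$ for leaves and $\bar a_B\triangleq a_B+a_{B_-}+a_{B_+}$ otherwise. Define
$$\mathcal E\triangleq\sum_Ba_B\Big(\frac{|B|}{m}\Big)^{3/2},\qquad M_B\triangleq\frac{\bar a_B\sqrt{m|B|}}{D},\qquad W\triangleq\frac{24m\mathcal E}{D},\qquad P_0\triangleq4W+3L .$$
Since $1+2^{3/2}<4$,
$$\sum_B\bar a_B|B|^{3/2}\le4m^{3/2}\mathcal E. \tag{1}$$
Call a leaf $t$ *active* if $\sum_{B:\,t\in\hat B}M_B\le W$. By (1), this sum averages at most $W/2$ over $t$, so at least $m/2$ leaves are active. For a non-leaf block $B$ and an active $t\in B$, let
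$$c_{t,B}\triangleq M_B\big(1/|B|+\mathbf 1\{t\text{ is the first active leaf of }B\}\big).$$
All other $c_{t,B}$ are zero. Inactive leaves are called *void*, and their steps are skipped.

**Algorithm 1 (Aud-Ave)**

(1.0) Choose $z_0\in X$ and set $z=z_0$, $P=P_0$. Perform (1.1) and (1.2) in a timely order.

(1.1) *Step at an active leaf $t$.* Let $f_t'$ be an evaluation of $F(z)$, set $x_t=\Pi_X[z-f_t'/P]$, and let $f_t$ be an evaluation of $F(x_t)$. With $c=\sum_Bc_{t,B}$, update
$$z\leftarrow\Pi_X\Big[\frac{Pz-cx_t-f_t}{P-c}\Big],\qquad P\leftarrow P-c .$$

(1.2) *Audit of $B$.* Select a half $B'$ by a fair coin. If $B'$ is void, declare $B$ void and set $d_B=0$. Otherwise set $x_B=x_{B'}$, let $f_B$ be a new evaluation of $F(x_B)$, and set $d_B=|B|(f_B-f_{B'})$. In both cases, with $c=\sum_tc_{t,B}$, update
$$z\leftarrow\Pi_X\Big[\frac{Pz+\sum_tc_{t,B}x_t-d_B}{P+c}\Big],\qquad P\leftarrow P+c .$$

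(1.3) Return the average $\hat x$ of $x_t$ over the active leaves.

**Lemma 1** Under Assumption 1, Algorithm 1 satisfies $\mathbb E[g(\hat x)]\le3LD^2/m+132D\mathcal E$.

*Proof.* Let $e_B=f_B-F(x_B)$, and let $e_t'$ be the error of $f_t'$. For void blocks set $e_B=0$ and $x_B=z_0$. Terms with $M_B=0$ vanish and are omitted.

Call $c_{t,B}$ *outstanding* between step $t$ and the audit of $B$. Just after an active step $t$, every block with outstanding weight has $t\in\hat B$ and holds at most $2M_B$. Hence $P\ge P_0-2W\ge P_0/2$ throughout. For $u\in X$ define
$$\Psi(u)=\tfrac P2\|z-u\|^2+\sum_{\text{outstanding}}\tfrac{c_{t,B}}2\|x_t-u\|^2 .$$
A superscript $+$ denotes a value after an operation.

*Steps.* The point $z^+$ minimizes over $X$ the $(P-c)$-strongly convex function
$$Q(u)=\tfrac P2\|u-z\|^2-\tfrac c2\|u-x_t\|^2+\langle f_t,u-x_t\rangle .$$
Thus $\langle f_t,x_t-u\rangle\le\Psi(u)-\Psi^+(u)-Q(z^+)$. The optimality of the projection defining $x_t$ gives
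$$\begin{aligned}Q(z^+)&\ge\tfrac P2\|x_t-z\|^2+\tfrac{P-c}2\|z^+-x_t\|^2+\langle f_t-f_t',z^+-x_t\rangle\\&\ge\tfrac{P_0}4\|x_t-z\|^2-\|f_t-f_t'\|^2/P_0\ \ge\ -2\|e_t-e_t'\|^2/P_0 .\end{aligned}$$
The last inequality uses Lipschitz continuity and $P_0^2\ge8L^2$. Since $M_t\le W\le P_0/4$, we get $\mathbb E[-Q(z^+)]\le2a_t^2/M_t$.

*Audits.* Here $z^+$ minimizes over $X$ the function
$$Q(u)=\tfrac P2\|u-z\|^2+\sum_t\tfrac{c_{t,B}}2\|u-x_t\|^2+\langle d_B,u-x_B\rangle ,$$
so $\langle d_B,x_B-u\rangle\le\Psi(u)-\Psi^+(u)-Q(z^+)$. We may assume that $B$ has an active leaf. Let $x^\circ$ be the iterate of its first active leaf, and let $\chi$ indicate that $B$ is not void. Each coin is tossed after both candidate points are determined. Induction over the sub-blocks of $B$ therefore gives
$$\mathbb E\big[\chi\|x_B-x^\circ\|^2\big]=\frac1{|B|}\sum_{\text{active }t\in B}\mathbb E\|x_t-x^\circ\|^2 .$$
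Applying $\|v+v'\|^2\le2\|v\|^2+2\|v'\|^2$ twice,
$$\mathbb E\big[\chi\|x_B-z^+\|^2\big]\le\frac4{|B|}\sum_{\text{active }t\in B}\mathbb E\|x_t-z^+\|^2+6\,\mathbb E\|x^\circ-z^+\|^2\le\frac6{M_B}\sum_tc_{t,B}\,\mathbb E\|x_t-z^+\|^2 .$$
By Young's inequality, $\langle d_B,x_B-z^+\rangle\le3\|d_B\|^2/M_B+\frac{M_B}{12}\chi\|x_B-z^+\|^2$. Hence $\mathbb E[-Q(z^+)]\le3|B|^2\bar a_B^2/M_B$.

The terms $Q(z^+)$ do not depend on $u$. Summing over all operations and using (1),
$$\mathbb E\sup_{u\in X}\Big[\sum_{\text{active }t}\langle f_t,x_t-u\rangle+\sum_{|B|>1}\langle d_B,x_B-u\rangle\Big]\le\frac{P_0D^2}2+12mD\mathcal E=\frac32LD^2+60mD\mathcal E. \tag{2}$$

*Errors.* Let $\psi_B(u)=|B|\langle e_B,x_B-u\rangle$. Let $\sigma_B=1$ if $B_-$ is selected and $\sigma_B=-1$ otherwise. Then
$$\langle d_B,x_B-u\rangle=\psi_B-\psi_{B_-}-\psi_{B_+}-\sigma_B(\psi_{B_-}-\psi_{B_+}).$$
Summing over the tree shows that $\sum_{\text{active }t}\langle F(x_t),x_t-u\rangle$ equals the bracket in (2) plus $Z(u)-\psi_{\rm root}(u)$, where $Z=\sum_B\sigma_B(\psi_{B_-}-\psi_{B_+})$.

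We have $\mathbb E\sup_u|\psi_{\rm root}(u)|\le mD\mathcal E$. Moreover $\mathbb E[Z(z_0)]=0$ and $Z(u)=Z(z_0)+\langle\zeta,z_0-u\rangle$, where $\zeta=\frac12\sum_B\sigma_B|B|(e_{B_-}-e_{B_+})$ is a sum of martingale differences. Only blocks containing an active leaf contribute. They satisfy $M_B\le W$, that is, $\bar a_B\sqrt{|B|}\le24\sqrt m\,\mathcal E$. By (1), $\mathbb E\|\zeta\|^2\le24m^2\mathcal E^2$, so $\mathbb E\sup_uZ(u)\le5mD\mathcal E$.

Finally, $\langle F(u),x_t-u\rangle\le\langle F(x_t),x_t-u\rangle$ by monotonicity. Dividing by the number of active leaves completes the proof. ∎

It remains to assign the calls to the blocks.

**Theorem 1 (Upper bounds)** Under Assumptions 1 and 2, there are schemes with the following guarantees.

(i) For every schedule, $\mathbb E[g(\hat x)]\lesssim D\Lambda\ell^{3/2}$.

(ii) If all $b_k=0$, then $\mathbb E[g(\hat x)]\lesssim D\Lambda$.

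(iii) If all $s_k\le b_k$, then $\mathbb E[g(\hat x)]\lesssim D\Gamma$.

*Proof.* Take a cut into $m_0$ stages attaining the relevant quantity $\Theta\in\{\Lambda,\Gamma\}$. If $m_0<12$, use all calls to evaluate $F(z_0)$ with accuracy $\omega_{1,m_0}\le\Theta$, and minimize the resulting linear function over $X$. The expected gap is at most $LD^2+D\Theta\le12D\Theta$. Assume now that $m_0\ge12$.

(i) Let $m=2^H$ with $4m\le m_0<8m$. Audit each block immediately after the operation of its second half. Give each step two stages, and each audit the next $\lceil|B|/H\rceil$ stages. This uses at most $4m$ stages and gives $a_B\le\Lambda\sqrt{m_0H/|B|}$. Thus $\mathcal E\le\sqrt8\,\Lambda(H+1)^{3/2}$, and Lemma 1 applies.

(ii) Perform $m=\lfloor m_0/2\rfloor$ steps with $c=0$ and no audits, which is the method of Juditsky et al. (2011). Each evaluation uses one stage, is conditionally unbiased, and has accuracy $a=\Lambda\sqrt{m_0}$. The step inequality in Lemma 1, together with $\mathbb E\sup_u\sum_t\langle e_t,u-x_t\rangle\le Da\sqrt m$, gives
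$$m\,\mathbb E[g(\hat x)]\le P_0D^2/2+8ma^2/P_0+Da\sqrt m$$
for any $P_0\ge3L$. Take $P_0=3L+a\sqrt m/D$.

(iii) Call $k$ alone has accuracy $2b_k$, and $\min_Ib_k\le\omega(I)\le2\min_Ib_k$. From each stage keep one call with the smallest $b_k$. Let $m$ be a power of two with $12m\le m_0<24m$, and group the first $12m$ kept calls into $4m$ consecutive triples.

The best call of each triple enters a knockout tournament on the dyadic tree over $\{1,\dots,4m\}$, in which the smaller $b_k$ wins. For $t\le m$, the other two calls of triple $t$ serve step $t$. Block $B$ is audited by the *loser* of the match at the shifted interval $B+2|B|$.

A call loses at most once, so the audits use distinct calls. The halves of $B$ are served before $B+2|B|$ begins, and $B+2|B|\subset\hat B$, so the order is timely. If an audit call falls between the two calls of a step, its update is applied after that step. This does not affect Lemma 1.

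For a dyadic interval $C$ of triples, let $\beta(C)$ be the smallest $b_k$ in it. The loser at $C$ has $b_k\le\beta(C_-)+\beta(C_+)$, and each leaf has accuracy $2\Gamma\sqrt{m_0}$. Therefore
$$\mathcal E\lesssim\Gamma+m^{-3/2}\sum_C\beta(C)|C|^{3/2}.$$
Among the $3|C|$ stages of $C$, there are $|C|^2$ windows that start in the first third and end in the last third. Each has $\omega_{j,r}\ge\beta(C)$ and $|C|<r\le3|C|$. A window arises in this way from at most two intervals $C$. Hence
$$\sum_C\beta(C)|C|^{3/2}\le2\sqrt3\sum_{j,r}\frac{\omega_{j,r}}{\sqrt r}\le2\sqrt3\,\Gamma m_0^{3/2}.$$
So $\mathcal E\lesssim\Gamma$, and Lemma 1 applies. ∎

## 3 LOWER BOUNDS FOR MONOTONE SVI PROBLEMS

We use chains of hidden directions (Nemirovski and Yudin 1983), random rotations (Woodworth and Srebro 2017), and noise that discloses a direction with small probability (Arjevani et al. 2023). Section 3.1 builds a monotone Lipschitz chain whose links may overlap. Section 3.2 fits the links to the schedule.

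### 3.1 A Family of Hard Maps

For $\varphi\in\mathbb R^M$, put $\tau=(\max_j\varphi_j-1)_+$ and $Y_0=0$, and define
$$Y_j=\max\{0,\varphi_1-\tau,\dots,\varphi_j-\tau\},\qquad y_j(\varphi)=Y_j-Y_{j-1}\ge0 .$$
Then $\sum_jy_j=Y_M=\min\{1,(\max_j\varphi_j)_+\}$. Also $Y_j+\tau-\varphi_j\ge0$, with equality when $y_j>0$. Writing $\Delta$ for differences between two inputs, this complementarity gives
$$\langle\Delta y,\Delta\varphi\rangle\ge\sum_j\Delta y_j\Delta Y_j+\Delta Y_M\Delta\tau\ge\tfrac12\|\Delta y\|^2. \tag{3}$$
For the second inequality, the sum equals $\frac12\|\Delta y\|^2+\frac12(\Delta Y_M)^2$, and both $Y_M$ and $\tau$ are nondecreasing in $\max_j\varphi_j$. In particular, $y$ is 2-Lipschitz.

Fix $J\ge1$, $M=2J$, and $0<\epsilon\le LD/(64J)$. Let $A$ be an $M\times M$ matrix with rows $\alpha_j$ of the following form. For $j\le J$, $\alpha_j$ is a mixture of uniform distributions on intervals $\{j,\dots,i\}$ with $i\le J$. For $j>J$, it is the $j$th unit vector.

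The maximal inequality of Hardy and Littlewood (1930) states that the sequence $\max_{i\ge j}\frac1{i-j+1}\sum_{l=j}^i|\xi_l|$ has Euclidean norm at most $2\|\xi\|$. Hence $\|A\|\le2$.

Let $V\in\mathbb R^{n\times M}$ have orthonormal columns $v_1,\dots,v_M$, and let $X$ be the ball of radius $D/2$ about the origin. On $\mathbb R^n$ define
$$\xi(x)=\frac{2\sqrt M}{D}V^Tx,\qquad\varphi_j(x)=\langle\alpha_j,\xi(x)\rangle+1-\frac j{2M},\qquad F(x)=\epsilon\sqrt M\,VA^Ty(\varphi(x)).$$
By (3),
$$\langle\Delta F,\Delta x\rangle\ge\frac{\epsilon D}4\|\Delta y\|^2\ge\frac{D}{16\epsilon M}\|\Delta F\|^2\ge\frac2L\|\Delta F\|^2. \tag{4}$$
So $F$ is monotone and $L/2$-Lipschitz. It vanishes at $x^*=-\frac D{2\sqrt M}\sum_jv_j\in X$.

Call $x$ *$R$-blind* if $\|\xi(x)_{>R}\|\le1/(4M)$, where the subscript keeps the coordinates beyond $R$.

**Lemma 2** (i) For $0\le R\le R'\le J$, there is a map $G_{R,R'}$, depending on $V$ only through $v_1,\dots,v_{R'}$, such that every $R$-blind $x$ satisfies
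$$\|F(x)-G_{R,R'}(x)\|\le\delta(R,R')\triangleq2\epsilon\sqrt M\max_{j\le R+1}\|(\alpha_j)_{>R'}\| .$$

(ii) If $x$ is $J$-blind, then $g(x)\ge\epsilon D/64$ and $\|F(x)\|\ge\epsilon/4$. If also $0<\mu D\le\epsilon/2$, then the zero $x_\mu$ of $F+\mu I$ lies in $X$ and $\|x-x_\mu\|>D/25$.

*Proof.* (i) For $j\ge R+1$, $\varphi_j(x)$ is within $1/(4M)$ of $1-j/(2M)$, so $\varphi_j\le\varphi_{R+1}$. Deleting the rows beyond $R+1$ therefore leaves $F(x)$ unchanged. Define $G_{R,R'}$ by deleting these rows and also setting the columns of $A$ beyond $R'$ to zero.

Let $\eta$ be the maximum in the statement. Zeroing the columns changes $\varphi$ by at most $\sqrt M\eta/(4M)\le\eta/4$, and hence $y$ by at most $\eta/2$. Since $\sum_jy_j\le1$ and $\|A\|\le2$, it changes $A^Ty$ by at most $2\eta$.

(ii) Let $u\in X$ be the point in the range of $V$ with $\xi(u)=(-1,\dots,-1,-1/4)$. Then $F(u)=\epsilon\sqrt M\,v_M/4$, so
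$$\langle F(u),x-u\rangle=\frac{\epsilon D}8\Big(\xi_M(x)+\frac14\Big)\ge\frac{\epsilon D}{64}.$$
Taking the inner product with $\sum_jv_j/\sqrt M$ shows that $\|F\|\ge\epsilon Y_M$ everywhere. At $x$ we have $\varphi_M\ge1/4$, so $\|F(x)\|\ge\epsilon/4$.

Monotonicity gives $\|x_\mu\|\le\|x^*\|=D/2$. Thus $\|F(x_\mu)\|\le\epsilon/4$, and $Y_M\le1/4$ at $x_\mu$. It follows that $\xi_j(x_\mu)\le-1/4$ for all $j>J$. Hence $\|x-x_\mu\|\ge\frac D{2\sqrt M}\cdot\frac{\sqrt J}8>D/25$. ∎

A *disclosure rule* keeps a counter $R\le J$, initially zero. At each call it either gives up, or moves the counter to some $R'\ge R$ and answers using only the query, coins, and $v_1,\dots,v_{R'}$. The counter and the decision to give up depend only on the history and on coins. We require the answer to satisfy Assumption 2 whenever the query is $R$-blind.

**Lemma 3** Consider a scheme making at most $K$ calls, whose queries and output have norm at most $\rho$, with $\rho$ independent of $n$. Suppose that a disclosure rule, run against the scheme, gives up with probability at most $0.01$. Then for some $n$, some $V$, and some oracle satisfying Assumption 2, the output is $J$-blind with probability at least $0.98$.

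*Proof.* Let the oracle follow the rule until the rule gives up or a query is not $R$-blind, and let it answer exactly from then on. This oracle satisfies Assumption 2.

Draw $V$ uniformly, and consider the run in which the rule is followed at all queries until it gives up. By induction, given the history and $v_1,\dots,v_R$, the remaining columns form a uniform frame in the orthogonal complement. So each query, and the output, satisfies
$$\mathbb E\|\xi_{>R}\|^2\le\frac{4M^2\rho^2}{D^2(n-M)} .$$
For large $n$, Markov's inequality and a union bound show that one of these points fails to be blind with probability at most $0.01$. Outside this event and the event of giving up, the two runs agree. Averaging over $V$ yields a suitable fixed $V$. ∎

### 3.2 Fitting the Chain to the Schedule

For $\theta>0$, with the convention $0/0=0$, define
$$h_k(\theta)\triangleq(\theta-b_k)_+,\qquad\pi_k(\theta)\triangleq\frac{h_k(\theta)^2}{h_k(\theta)^2+s_k^2}\le\frac{h_k(\theta)^2}{s_k^2}.$$

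**Lemma 4** If $\sum_{k\in I}h_k(\theta)^2/s_k^2\ge1$, then $\omega(I)\le\theta$.

*Proof.* This is clear if some $k\in I$ has $h_k>0=s_k$. Otherwise let $U\ge1$ be the sum, and take $p_k=h_k/(Zs_k^2)$, where $Z$ normalizes. Then $\sum p_kb_k=\theta-U/Z$ and $(\sum p_k^2s_k^2)^{1/2}=\sqrt U/Z\le U/Z$. ∎

Suppose that $\delta(R,R)\le\theta$ and $\delta(R,R')=0$. A *$\theta$-lottery* at call $k$ tosses a coin with heads probability $\pi_k(\theta)$. On tails it answers $G_{R,R}(x)$. On heads it moves the counter to $R'$ and answers
$$G_{R,R}(x)+\frac{h_k(\theta)}{\theta\,\pi_k(\theta)}\big(G_{R,R'}(x)-G_{R,R}(x)\big).$$
At an $R$-blind query $G_{R,R'}(x)=F(x)$. So the bias is at most $\theta-h_k\le b_k$, and the variance is at most $h_k^2(1-\pi_k)/\pi_k\le s_k^2$. Lotteries are therefore admissible.

The next lemma converts the minima defining $\Lambda$ and $\Gamma$ into obstructions. Write $[a]_\Lambda=\max_r\sqrt r\,a_r$ and $[a]_\Gamma=\sum_ra_r/\sqrt r$. Let $\omega(t,t')\triangleq\omega(\{k:t<k<t'\})$.

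**Lemma 5** Let $\Theta\in\{\Lambda,\Gamma\}$, $\Theta'=\min\{\Theta,2LD\}$ and $m=\lceil2LD/\Theta'\rceil$. Then $m\le4LD/\Theta'\le4K$. Moreover, there are $m'\le m$ and integers $0=t_0<\dots<t_{m'}=K+1$ such that
$$\Big[\big(\omega(t_{j-1},t_{j+r-1})\big)_{r=1}^{m'-j+1}\Big]_\Theta>\frac{\Theta'\sqrt m}3\qquad\text{for }1\le j\le m'. \tag{5}$$

*Proof.* The bounds on $m$ follow from $LD/K\le\Theta'\le2LD$. Starting from $t_m=K+1$, work backwards. Let $t_{j-1}$ be the smallest integer in $[0,t_j)$ for which the inequality in (5) holds with the times already chosen. It exists because $\omega(\emptyset)=\infty$. If zero is reached within $m$ choices, stop and relabel.

Otherwise, consider the $m$ stages $[t_{j-1},t_j)$, with the first extended back to call 1. By minimality, $[\omega_{j,\cdot}]_\Theta\le\Theta'\sqrt m/3$ for all $j$. This gives $\Theta\le\Theta'/2+\Theta'/3$, a contradiction. ∎

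**Theorem 2 (Lower bounds)** For every randomized scheme there is an instance satisfying Assumptions 1 and 2, in sufficiently large dimension, on which the following hold.

(i) For every schedule, $\mathbb E[g(\hat x)]\gtrsim D\Lambda/\ell$.

(ii) If all $b_k=0$, then $\mathbb E[g(\hat x)]\gtrsim D\Lambda$.

(iii) If all $s_k\le b_k$, then $\mathbb E[g(\hat x)]\gtrsim D\Gamma$.

*Proof.* Apply Lemma 5 with the relevant $\Theta$, and put $\epsilon_0=\Theta'/3$. We construct disclosure rules with $\epsilon\gtrsim\Theta'/\ell$ in (i) and $\epsilon\gtrsim\Theta'$ in (ii) and (iii). Lemmas 2 and 3 then prove the claims with $\Theta'$ in place of $\Theta$.

(i) Apply (5) at $j=1$ to obtain a maximizing $r_1$, then at $j=1+r_1$ to obtain $r_2$, and so on. This splits the calls into at most $m$ possibly empty windows $I_q$, separated by single calls, with
$$\sum_qr_q=m',\qquad\omega(I_q)>\theta_q\triangleq\epsilon_0\sqrt{m/r_q}. \tag{6}$$
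Let $c$ be the least integer with $c!\ge100m$, so that $c\lesssim\ell$. Take $J=cm'$ and $\epsilon=\Theta'/(256c)\le LD/(64J)$.

Divide $\{1,\dots,J\}$ into consecutive groups, where group $q$ consists of $c$ cells of $r_q$ coordinates. The row of $A$ at the first coordinate of a cell is uniform on that cell. All other rows are unit vectors. If $R+1$ starts a cell of group $q$, then
$$\delta(R,R+r_q)=0,\qquad\delta(R,R)=2\epsilon\sqrt{M/r_q}\le\theta_q .$$

During $I_q$, use $\theta_q$-lotteries, disclosing one cell per head, and give up at the $c$th head. At the following separator, disclose the rest of group $q$ and answer $G_{R,R'}$, which is exact at blind queries.

By (6) and Lemma 4, the heads probabilities in $I_q$ sum to less than one. So $c$ heads occur there with probability at most $1/c!$. The rule gives up with probability at most $m/c!\le0.01$.

(ii) Keep the windows in (6). Now $\omega(I)^{-2}=\sum_Is_k^{-2}$. For $\theta=\epsilon_0\sqrt m$, it follows that $\sum_{I_q}\pi_k(\theta)\le r_q$. Including the separators, $\sum_k\pi_k(\theta)\le2m$.

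Take $A$ to be the identity, $J=200m$, and $\epsilon=\Theta'/51200$. Then $\epsilon\le LD/(64J)$, $\delta(R,R)\le\theta$ and $\delta(R,R+1)=0$. Use a $\theta$-lottery at every call, and give up at the $J$th head. By Markov's inequality, this happens with probability at most $0.01$.

(iii) Take $J=m'$ and $\epsilon=\Theta'/256$. For fixed $j\le J$, let
$$\beta_r=\min\{b_k:t_{j-1}<k<t_{j+r-1}\}\quad(1\le r\le J-j+1),\qquad\beta_{J-j+2}=0 .$$
If $t_j=t_{j-1}+1$, let $\alpha_j$ be the $j$th unit vector. Otherwise let $\alpha_j$ be the probability vector proportional to
$$\tilde\alpha_j=\sum_r\frac{\beta_r-\beta_{r+1}}{\sqrt r}\,\mathbf 1_{\{j,\dots,j+r-1\}} .$$
By the triangle inequality, the coordinates of $\tilde\alpha_j$ from $j+r-1$ onward have norm at most $\beta_r$. By (5) and $\omega(I)\le2\min_Ib_k$, its entries sum to
$$\sum_r\beta_r(\sqrt r-\sqrt{r-1})\ge\frac12\sum_r\frac{\beta_r}{\sqrt r}>\frac{\epsilon_0\sqrt m}4 .$$

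Let $R_k=\max\{i:t_i\le k\}<J$, and answer call $k$ by $G_{R_{k-1},R_k}$. Consider $j\le R_{k-1}+1$, and define $r$ by $j+r-1=R_k+1$. Then $t_{j-1}<k<t_{j+r-1}$, so $\beta_r\le b_k$. Consequently
$$\|(\alpha_j)_{>R_k}\|\le\frac{4b_k}{\epsilon_0\sqrt m}.$$
If $t_j=t_{j-1}+1$, this holds because $R_k\ge j$. Therefore $\delta(R_{k-1},R_k)\le8\sqrt2\,\epsilon b_k/\epsilon_0\le b_k$. The rule is admissible and never gives up.

It remains to treat $\Theta>2LD$. The one-stage cut shows that $\bar\omega\triangleq\omega(\{1,\dots,K\})\ge\Theta/2$. Use the constant map $F\equiv\theta v_1$ with $\theta=\bar\omega/20$, and $\theta$-lotteries with $G_{0,0}=0$ and $G_{0,1}=F$.

Since $h_k(\theta)\le h_k(10\theta)/10$, Lemma 4 bounds the probability of any head by $0.01$. If no head occurs, the output is independent of the uniformly drawn $v_1$. In large dimension, $g(\hat x)=\theta(\langle v_1,\hat x\rangle+D/2)\ge\theta D/4$ with probability at least $0.98$. ∎

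## 4 STRONGLY MONOTONE MAPS, PROXIMAL SCHEMES, AND BUDGETS

### 4.1 Distance and Yosida Residual

In this subsection $X$ may be unbounded, and $D$ bounds the distance from a given $x_0\in X$ to a solution. Let $T=F+\mathcal N_X$, $\lambda=1/L$, $J_\lambda=(I+\lambda T)^{-1}$ and $T_\lambda=(I-J_\lambda)/\lambda$. We use these standard facts (Bauschke and Combettes 2017, Chapter 23):

- Resolvents are firmly nonexpansive.
- $T_\lambda(x)\in T(J_\lambda x)$ and $\|T_\lambda(x)\|\le\operatorname{dist}(0,T(x))$.
- The Yosida approximations with parameter $\lambda$ are exactly the $\lambda$-cocoercive maps on $\mathbb R^n$.

**Theorem 3** Let $F$ be monotone and $L$-Lipschitz, let Assumption 2 hold, and put $\Lambda'=\min\{\Lambda,LD\}$. There are absolute constants $c_0,C_0>0$ such that the following hold, where "guarantee" means with probability at least $2/3$ on all instances in all dimensions.

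(i) For $\mu$-strongly monotone maps, some scheme guarantees distance at most $D/25$ from the solution if $\mu D\ge C_0\Lambda\ell^{3/2}$. No scheme does so if $\mu D\le c_0\Lambda'/\ell$.

(ii) Some scheme guarantees $\|T_\lambda(\hat x)\|\le C_0\Lambda'\ell^{9/2}$. No scheme guarantees $\|T_\lambda(\hat x)\|\le c_0\Lambda'/\ell$.

If all $b_k=0$ or all $s_k\le b_k$, the factor $1/\ell$ can be dropped from both negative statements.

*Proof.* For the negative statements, use the rules of Theorem 2 with $x_0=0$. In (i), add $\mu x$ to each answer and apply Lemma 2(ii). The sum is $L$-Lipschitz because $\mu\le\epsilon/(2D)\le L/2$. In (ii), the hard maps satisfy $\|F\|\le LD$ on $X$. Hence, for $u\in X$,
$$\langle F(u),\hat x-u\rangle\le\langle T_\lambda(\hat x),J_\lambda\hat x-u\rangle+\lambda\|F(u)\|\,\|T_\lambda(\hat x)\|\le2D\|T_\lambda(\hat x)\| ,$$
so the gap bound in Lemma 2(ii) suffices.

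For a $\mu$-strongly monotone map with solution $x^*$, taking $u=(x+x^*)/2$ gives
$$g(x)\ge\mu\|x-x^*\|^2/4. \tag{7}$$
The positive part of (i) follows from (7), Markov's inequality, and Theorem 1(i) on the part of $X$ within distance $D$ of $x_0$.

For (ii) we use recursive regularization (Allen-Zhu 2018; Chen and Luo 2024; Ji et al. 2026). Let $\epsilon=C\Lambda\ell^{7/2}$ for a large constant $C$. If $\epsilon\ell\ge LD$, return $x_0$, whose residual is at most $LD$. Otherwise set
$$S=\lceil\log_2(LD/\epsilon)\rceil,\qquad r_i=2^{-i}D,\qquad\mu_i=\epsilon/r_{i-1},\qquad F_i(x)=F_{i-1}(x)+\mu_i(x-x_{i-1}),$$
with $F_0=F$. Each $F_i$, $i\le S$, is $3L$-Lipschitz. Let $x_i^*$ solve VI$(X,F_i)$, with $x_0^*$ nearest to $x_0$.

If $\|x_{i-1}-x_{i-1}^*\|\le r_{i-1}$, then firm nonexpansiveness gives $\|x_i^*-x_{i-1}\|\le r_{i-1}$. Obtain $x_i$ by applying Theorem 1(i) to $F_i$ on the part of $X$ within $r_{i-1}$ of $x_{i-1}$. For this run, use the next $\lfloor m_0/S\rfloor$ stages of a cut into $m_0$ stages attaining $\Lambda$.

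Since $LD/\epsilon\le m_0$, we have $S\le m_0$ and $S\lesssim\ell$. The value of $\Lambda$ for the subproblem is at most $14S\Lambda$. By (7), $\|x_i-x_i^*\|\le r_i$ whenever its gap is at most $\epsilon r_{i-1}/16$. For large $C$, Markov's inequality bounds the conditional failure probability by $1/(3S)$.

So all runs succeed with probability at least $2/3$. On that event $\|x_S^*-x_{i-1}\|\le2r_{i-1}$, whence
$$\operatorname{dist}(0,T(x_S^*))\le\sum_i\mu_i\|x_S^*-x_{i-1}\|\le2S\epsilon .$$
As $T_\lambda$ is $L$-Lipschitz and $Lr_S\le\epsilon$, we conclude that $\|T_\lambda(x_S)\|\le(2S+1)\epsilon$. ∎

**Remark 1** Part (ii) also covers schemes that, like PPAWSS, observe $T_\lambda(u_k)+w_k$ for a maximal monotone $T$. For the upper bound, run the proof with $F=T_\lambda$, $X=\mathbb R^n$ and $L=1/\lambda$. Its last step bounds $\|F(x_S)\|$ in the same way. For the lower bound, (4) shows that the hard maps are Yosida approximations. Lemmas 2 and 3 then apply to every scheme whose queries and output are bounded independently of the dimension.

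### 4.2 The Cost of Solving and the Cost of Evaluating

Return to Assumption 1. Suppose each call is chosen from a menu of pairs $(b,s)$, each with a price of at least one. Let $\mathcal C(\theta)$ be the infimum of the prices of finite lists of calls with $\omega\le\theta$. For $0<\epsilon\le LD$, define, over integers $m$,
$$\mathcal S(\epsilon)\triangleq\max_{1\le m\le LD/\epsilon}m\,\mathcal C(\epsilon\sqrt m).$$

**Theorem 4** Suppose $\mathcal S(\epsilon)<\infty$, and let $H=\lfloor\log_2(LD/\epsilon)\rfloor$.

(i) A prescribed schedule of price at most $2(H+2)\mathcal S(\epsilon)$ attains $\mathbb E[g(\hat x)]\lesssim(H+1)\epsilon D$.

(ii) Any scheme that always spends at most $\mathcal S(\epsilon)/200$ has $\mathbb E[g(\hat x)]\gtrsim\epsilon D$ on some instance, even if it chooses its calls adaptively.

*Proof.* (i) Apply Lemma 1 with $m=2^H$ and $a_B=\epsilon\sqrt{m/|B|}$, so that $\mathcal E=(H+1)\epsilon$. The $2^i$ blocks at depth $i$ cost at most $2\cdot2^i\mathcal C(\epsilon2^{i/2})\le2\mathcal S(\epsilon)$ in total. The leaves are charged twice.

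(ii) Let $m$ attain the maximum, and put $\theta=\epsilon\sqrt m$. Use the hard map with $A$ the identity, $J=m$ and parameter $\epsilon/64$. Answer by $\theta$-lotteries, and give up at the $m$th head.

By Lemma 4, $\lceil1/\pi\rceil\le2/\pi$ repetitions of a call with heads probability $\pi>0$ have $\omega\le\theta$. So $\pi$ is at most twice the price of that call divided by $\mathcal C(\theta)$. The expected number of heads is thus at most $m/100$. Apply Markov's inequality and Lemmas 2 and 3. ∎

For example, if $\mathcal C(\theta)\asymp(\nu/\theta)^\gamma$ on the relevant range, then $\mathcal S(\epsilon)\asymp(\nu/\epsilon)^\gamma(LD/\epsilon)^{(1-\gamma/2)_+}$. For $\gamma<2$, solving is polynomially more expensive than one evaluation.

## 5 EXAMPLES

**Unbiased mini-batches.** Let $b_k=0$ and $s_k=\nu/\sqrt{N_k}$. Then $\mathcal R\asymp D\epsilon_*$, where
$$\sum_{k=1}^K\min\Big\{\frac{\epsilon_*}{LD},\frac{\epsilon_*^2N_k}{\nu^2}\Big\}=1 .$$
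To see this, note that with $\Lambda$ in place of $\epsilon_*$, each of the $m$ stages of an optimal cut contributes at least $1/m$. Hence $\epsilon_*\le\Lambda$. Conversely, close a stage whenever its contribution reaches $\epsilon_*/(LD)$, and merge any remainder into the last stage. If $\epsilon_*>LD/2$, use a single stage. This gives $\Lambda\lesssim\epsilon_*$.

So, up to constants, the order of unbiased batches is irrelevant. Samples beyond $\nu^2/(LD\epsilon_*)$ in any one batch bring no gain.

**A surrogate mixed with simulation.** Suppose $q$ calls are unbiased batches of $N/q$ samples each, and the others use a noiseless surrogate with bias at most $b$. Let $K/q$ be an even integer. If the batches are equally spaced, stages of two calls give
$$\Lambda\lesssim\frac{LD}K+\frac b{\sqrt q}+\frac\nu{\sqrt N}.$$
If the same batches come last, then $\Lambda\gtrsim\min\{b,LD/q\}$. Indeed, a cut either has fewer than $2q$ stages, or its first half contains only surrogate calls. Here the order can change the rate polynomially.

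**Increasing versus oscillating accuracy.** Let $b_k=s_k=\nu/\sqrt{N_k}$, as for an inner solver known only through its mean-square error. Suppose $N_k$ is nondecreasing and $\Lambda\le\epsilon$. An optimal cut has $m\ge LD/\epsilon$ stages, and its first $\lceil m/2\rceil$ stages contain a call with $b_k\le\sqrt2\,\epsilon$. All later calls are at least as accurate, so
$$\sum_kN_k\ge\frac{\nu^2LD}{4\epsilon^3}.$$

Now let $K=LD/\epsilon$ be an integer, and let $2^{v(k)}$ be the largest power of two dividing $k$. Take $b_k=s_k=\epsilon\sqrt{K/2^{v(k)}}$. Any $r$ consecutive calls include one with $2^{v(k)}\ge r/2$, so $\Lambda\lesssim\epsilon$. This schedule needs only
$$\sum_kN_k\le K+\frac{\nu^2}{\epsilon^2}(1+\log_2K)$$
samples. In this error model, increasing sample-sizes lose a factor of $LD/\epsilon$, up to logarithms, whenever the sampling term dominates.

The oscillating schedule also shows that Theorem 1(i) needs at least one logarithm. Take any cut and any $r\le m/2$. At most $m/(4r)$ calls have $b_k\le\epsilon\sqrt{m/(4r)}$, and they meet at most $m/4$ windows of $r$ stages. Hence $\sum_j\omega_{j,r}\ge\epsilon m^{3/2}/(8\sqrt r)$. It follows that
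$$\Gamma\ge\min_m\Big\{\frac{\epsilon K}m+\frac\epsilon8\sum_{r\le m/2}\frac1r\Big\}\gtrsim\epsilon\ell ,$$
and so $\mathcal R\asymp D\Lambda\ell$ for this schedule.

## 6 CONCLUDING REMARKS

For monotone Lipschitz SVIs, the value of a schedule is determined, up to logarithms, by how well its windows can evaluate the map at a single point. For the gap function the characterization is sharp up to constants in the unbiased and bias-dominated regimes. For general mixtures of bias and noise, and for the Yosida residual, the exact logarithmic factors remain open here.

The audited scheme is randomized and requires the schedule in advance. The lower bounds use large dimension and history-dependent errors that may be rare and large. They do not cover fixed dimension, Gaussian noise, or oracles with common random numbers.
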